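# A saturation law for the discretization bias of model checks in the functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional linear model is usually checked from values of the predictor on a grid. Even when the model is true, the regression on those values need not be linear. We determine the size of this effect for an individual predictor observed without error on equispaced grids of spacing $1/M$. We assume a fourth-moment condition and a covariance whose inverse is, up to a compact term, a differential operator of order $2a$. The main theorem is a dichotomy. Either the predictor is Gaussian up to a random scale and its boundary values, or, for one of finitely many fixed smooth slopes, the spurious nonlinearity averaged over spacings and offsets is at least of order $M^{-2a}$. Under further regularity conditions, met by predictors with independent scores and by geometric Brownian motion, we find the exact limit of the bias of trigonometric residual moments on this scale. For such predictors outside the Gaussian class, the corresponding least-squares tests, with $M\to\infty$ and $M=o(\sqrt n)$, keep their chi-squared null limit for all slopes and weights if and only if $M/n^{1/(4a)}\to\infty$. This is the square root of the grid size required by reconstruction error bounds.

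## 1 Introduction

The functional linear model (FLM) relates a scalar response to a centered random curve on $[0,1]$ through the hypothesis
$$H_0:\quad Y=\langle X,\beta\rangle+\eta,\qquad E(\eta\mid X)=0,\qquad\text{for some }\beta\in L^2[0,1], \tag{1}$$
where $\langle X,\beta\rangle=\int_0^1X(t)\beta(t)\,dt$.

Tests of (1) for fully observed curves are studied in [2, 3, 4]. Their behavior on grids has been examined by simulation [5], and sharp sampling thresholds are known for estimation [6]. Shi, Liu, Sun, Li and Kong [1] ask how many grid points a model check needs. They state that $M/n^{1/(2r)}\to\infty$ suffices for their hybrid test when presmoothing has error $O(M^{-r})$. A condition of this kind makes the reconstruction error smaller than $n^{-1/2}$. It does not show that so many points are necessary.

A check responds only to the part of the reconstruction error that is a nonlinear function of the observed values. For a Gaussian predictor that part is zero on every grid. We ask how small it can be for any other predictor, and find that it cannot decay faster than the square of the reconstruction error.

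All our results assume A1 and A2 below, under which the reconstruction error has order $M^{-a}$. Brownian-like predictors have $a=1$. The contributions are as follows.

1. Unless the predictor is Gaussian up to scale and boundary values, the spurious nonlinearity is at least of order $M^{-2a}$ on average over equispaced grids, for one of finitely many fixed slopes. No density, mixing or Markov assumption is used.
2. Under a regularity condition A3, the bias of trigonometric residual moments is $O(M^{-2a})$ for every slope. Under a further condition A4, we compute its limit.
3. For least-squares moment tests with $M\to\infty$ and $M=o(\sqrt n)$, this gives the threshold $M\asymp n^{1/(4a)}$. Under A3 and A4 the null limit at the threshold is an explicit noncentral chi-squared law.
4. With independent measurement errors, we find the bias on the scale $M^{-1}$ for smooth compactly supported slopes.

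The closest qualitative results characterize Gaussian or elliptical processes by *exactly* linear regressions. They condition on arbitrary linear combinations [7], add assumptions on conditional variances [8, 9], or treat continuous harnesses [10]. We restrict the covariance, but use only equispaced grids and only approximate linearity.

The order and constant of the reconstruction error are classical [11]. Saturation at twice the usual order is known for kernel approximation of a deterministic function [13], where the exceptional class is the zero function. Our expansion is related to small-measurement-error approximations [14] and to weak error expansions [15]. The limit of oscillating quadratic forms in Lemma A.2 is in the spirit of H-measures [16].

Section 2 introduces the test and the discretization error. Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendix.

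## 2 Methodology

For real $M\ge2$ and $\theta\in[0,1)$, put $t_j=(j+\theta)/M$ and
$$F=F(M,\theta)=\{0,1\}\cup\{t_j:\ j\in\mathbb Z,\ 0<t_j<1\}.$$
Integer $M$ and $\theta=0$ give the grid of [1]. We observe $n$ independent copies of $(X_F,Y)$, where $X_F=(X(t))_{t\in F}$.

Let $\mathcal D$ be the space of real $C^\infty$ functions with compact support in $(0,1)$. For $u\in\mathcal D$ define
$$S_u=\frac1M\sum_ju(t_j)X(t_j),\qquad N_u=S_u-\langle X,u\rangle .$$
A *weight* is one of the variables $\cos S_u$ and $\sin S_u$, as in Bierens' omnibus test [17]. Regress the response and the weight on $(1,X_F)$ by least squares, and call the residuals $\hat\epsilon_i$ and $\hat w_i$. Set
$$V_n=\frac1n\sum_i\hat\epsilon_i\hat w_i,\qquad T_n=\frac{nV_n^2}{n^{-1}\sum_i\hat\epsilon_i^2\hat w_i^2}.$$
The test rejects when $T_n$ exceeds a fixed $\chi^2_1$ quantile. It is a robust conditional moment test [18], and a least-squares analogue of the moment component that governs the null behavior of the hybrid test in [1].

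### 2.1 The predictor

Let $\mathcal H$ be the closed span of the $X(t)$ in $L^2(P)$. For $Z\in\mathcal H$ put $h_Z(t)=E\{X(t)Z\}$. We write $\|\cdot\|_q$ for the norm of $L^q(P)$, $\|\cdot\|$ for that of $L^2[0,1]$, and $H^a$ for the Sobolev space on $[0,1]$. The constant $K$ may change from line to line.

**A1:** $X$ is centered, measurable and mean-square continuous, and $\|\langle X,u\rangle\|_4\le K\|\langle X,u\rangle\|_2$ for all $u\in\mathcal D$.

**A2:** For some integer $a\ge1$, every $h_Z$ lies in $H^a$. There are an operator $L=\sum_{k=0}^a(-1)^kD^kp_kD^k$, with $p_k\in C^\infty[0,1]$ and $p:=p_a>0$, and a compact operator $R:L^2[0,1]\to\mathcal H$ such that
$$I(f):=\langle X,Lf\rangle+Rf\quad\text{satisfies}\quad h_{I(f)}=f\qquad(f\in\mathcal D).$$

The moment condition in A1 is part of assumption A5 of [1]. It extends to all of $\mathcal H$ by density.

A2 is a condition of Sacks–Ylvisaker type, with $a=s+1$ in the notation of [1]. It holds with $R=0$ for the covariances of Brownian motion, the Brownian bridge, the Ornstein–Uhlenbeck process, integrated Brownian motions and half-integer Matérn processes. It also holds, with $a=1$, under the Sacks–Ylvisaker conditions of order zero in [12]. There, two integrations by parts give a Hilbert–Schmidt operator $R$.

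For $j<a$, the mean-square derivative $X^{(j)}(t)\in\mathcal H$ represents the functional $Z\mapsto h_Z^{(j)}(t)$. Let $X_\partial$ collect these derivatives at $t=0$ and $t=1$. Let $\Pi$ be the orthogonal projection onto their span $\mathcal H_\partial$.

**Definition.** $X$ is *of Gaussian type* if $(X_\partial,\,X-\Pi X)$ has the law of $(X_\partial,\,AG)$. Here $A\ge0$ is a random variable, and $G$ is a centered Gaussian process independent of $(X_\partial,A)$ with the covariance of $X-\Pi X$.

This class includes the *elliptical* predictors, by which we mean Gaussian processes multiplied by an independent scalar.

### 2.2 Spurious nonlinearity

Let $P_F$ be the orthogonal projection onto the span $\mathcal H_F$ of $X_F$, and let $Q_F=\mathrm{Id}-P_F$. Under $H_0$,
$$E(Y\mid X_F)=P_F\langle X,\beta\rangle+E(Q_F\langle X,\beta\rangle\mid X_F).$$
Define
$$\Delta_{M,\theta}(\beta)=\|E(Q_F\langle X,\beta\rangle\mid X_F)\|_2,\qquad b_{M,\theta}(\beta,u)=E\{e^{iS_u}\,Q_F\langle X,\beta\rangle\}.$$
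The first quantity is the distance of the observed regression function from all affine functions of $X_F$. The real and imaginary parts of the second are the population values of $V_n$ for the two weights. Clearly $|b_{M,\theta}(\beta,u)|\le\Delta_{M,\theta}(\beta)$.

Put $\kappa=\sum_{l\ne0}(2\pi l)^{-2a}$, which equals $1/12$ when $a=1$.

**Lemma 2.1.** *Assume A1 and A2. Then $\|Q_F\langle X,g\rangle\|_2\le KM^{-a}\|g\|$ for all $g\in L^2[0,1]$. For $\beta\in\mathcal D$, as $M\to\infty$,*
$$Q_F\langle X,\beta\rangle=-N_\beta+\kappa M^{-2a}I(\beta/p)+o(M^{-2a}) \tag{2}$$
*in $L^2(P)$, uniformly in $\theta$.*

The term $N_\beta$ has order $M^{-a}$, but it averages to zero over offsets. The smaller second term does not oscillate, and it is the source of the saturation.

## 3 Asymptotic Properties

The lower bound needs only A1 and A2. The matching results use two more conditions. In both, $U=\langle X,u\rangle$.

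**A3:** For every $u\in\mathcal D$, the projection of $e^{iU}$ onto the complexification of $\mathcal H$ equals $\langle X,g_u\rangle+c_0X(0)+c_1X(1)$ for some $g_u\in L^2[0,1]$ and constants $c_0,c_1$.

**A4:** There is a measurable process $v$ with $\sup_t\|v(t)\|_2<\infty$ such that, for all $\beta,u\in\mathcal D$ and uniformly in $\theta$,
$$M^{2a}E(N_\beta N_ue^{iU})\to\kappa\int_0^1\frac{\beta(t)u(t)}{p(t)}E\{v(t)e^{iU}\}\,dt .$$

A3 says that the best linear approximation of a weight has a square-integrable slope, apart from endpoint terms. A4 says that the quadrature error has a local variance.

### 3.1 Saturation

**Theorem 3.1.** *Assume A1 and A2.*

*(1) Suppose $X$ is not of Gaussian type. There are finitely many pairs $(\beta_i,u_i)\in\mathcal D^2$ and $c>0$ such that, for all large $N$,*
$$\max_i\ \frac1N\int_N^{2N}\!\!\int_0^1|b_{M,\theta}(\beta_i,u_i)|\,d\theta\,dM\ \ge\ cN^{-2a}.$$
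*Moreover, $\limsup_{M\to\infty}M^{2a}\sup_\theta\Delta_{M,\theta}(\beta)>0$ for every $\beta\in\mathcal D$ outside a proper linear subspace that is closed in $\mathcal D$ for the $H^a$ norm.*

*(2) Suppose $X$ is of Gaussian type. Then $\sup_\theta\Delta_{M,\theta}(\beta)=o(M^{-2a})$ for every $\beta\in\mathcal D$. If in addition $a=1$, or if $X$ is elliptical, then $\Delta_{M,\theta}(\beta)=0$ for every grid and every $\beta\in L^2[0,1]$.*

For Brownian-like predictors the theorem leaves nothing between zero and $M^{-2}$. If the nonlinearity is $o(M^{-2})$ uniformly in the offset for every slope in $\mathcal D$, then it vanishes identically. The statement concerns the observed regression function itself, so it does not depend on how the slope is estimated.

**Remark 1.** Part (1) would fail if only integer $M$ and $\theta=0$ were allowed. Split a Brownian bridge into its parts $G_e$ and $G_o$ that are even and odd about $1/2$. Let $X=AG_e+BG_o$, where $(A,B)$ is positive, bounded and independent of the bridge, $EA^2=EB^2=1$, and $P(A\ne B)>0$. This predictor satisfies A1 and A2 and is not of Gaussian type. On a symmetric grid, $\mathcal H_F$ splits into even and odd parts. Conditioning on $(A,B)$ then gives $\Delta=0$.

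### 3.2 The exact bias

**Theorem 3.2.** *Assume A1 through A3. For each $u\in\mathcal D$ there is a constant $K_u$ such that, for all grids and all $\beta\in L^2[0,1]$,*
$$|b_{M,\theta}(\beta,u)|\le K_uM^{-2a}\|\beta\|.$$
*If A4 also holds, then, uniformly in $\theta$,*
$$M^{2a}b_{M,\theta}(\beta,u)\to\kappa\int_0^1\beta\rho_u,\qquad \rho_u(t)=\frac{g_u(t)-iu(t)E\{v(t)e^{iU}\}}{p(t)} .$$
*In that case, $\rho_u=0$ for all $u\in\mathcal D$ if and only if $X$ is of Gaussian type.*

Thus A3 and A4 remove the need for averaging. If $\rho_u\ne0$, the order $M^{-2a}$ is exact on every sequence of equispaced grids, including that of [1], for all slopes outside a proper closed subspace.

### 3.3 Test statistics

Consider the model
$$Y=\langle X,\beta\rangle+n^{-1/2}\ell(X)+\eta,$$
where $\beta\in L^2[0,1]$, $E(\eta\mid X)=0$ and $E\{\eta^4+\ell(X)^4\}<\infty$. Taking $\ell=0$ gives $H_0$.

According to the weight, let $w=\cos U$ or $w=\sin U$, and let $\rho$ be the real or imaginary part of $\rho_u$. Let $\tilde w$ be the residual of $w$ after projection onto the constants and $\mathcal H$. Put $\sigma_w^2=E(\eta^2\tilde w^2)$.

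**Theorem 3.3.** *Assume A1 and A2, $M=M_n\to\infty$ and $M^2/n\to0$. For the chi-squared limits, assume also $\sigma_w>0$.*

*(1) Suppose that $X$ is elliptical, or that $a=1$ and $X$ is of Gaussian type, or that A3 holds and $M/n^{1/(4a)}\to\infty$. Then, for any offsets, $T_n\xrightarrow{d}\chi_1^2(\mu_0^2)$ with $\mu_0=E(\ell\tilde w)/\sigma_w$.*

*(2) Suppose $X$ is not of Gaussian type and $\ell=0$. There is a finite list of slopes in $\mathcal D$ and weights with the following property. Whenever $N_n\to\infty$ and $N_n=o(n^{1/(4a)})$, there are grids with $N_n\le M_n\le2N_n$ on which the largest rejection probability over the list tends to one.*

*(3) Suppose A3 and A4 hold and $M/n^{1/(4a)}\to c<\infty$. If $c>0$, then for any offsets*
$$T_n\xrightarrow{d}\chi^2_1(\mu^2),\qquad\mu=\frac{E(\ell\tilde w)+\kappa c^{-2a}\langle\beta,\rho\rangle}{\sigma_w}.$$
*If $c=0$ and $\langle\beta,\rho\rangle\ne0$, then $T_n\to\infty$ in probability.*

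For elliptical predictors, $M$ may therefore grow arbitrarily slowly. For predictors that satisfy A3 and are not of Gaussian type, the threshold is $n^{1/(4a)}$. Making the reconstruction error $o(n^{-1/2})$ would require $M\gg n^{1/(2a)}$.

**Remark 2.** In part (3) with $c>0$, the bias can be removed by Richardson extrapolation. Let $V_n'$ be computed from the endpoints and every second $t_j$. Replacing $V_n$ by $(4^aV_n-V_n')/(4^a-1)$ restores the limit in part (1). This follows from Theorem 3.2 and expansion (11) below.

### 3.4 Measurement errors

Suppose the grid values carry additive errors that are i.i.d., centered and independent of $X$, with variance $\tau^2>0$ and finite fourth moment. Define $b'_{M,\theta}$ like $b_{M,\theta}$, using the noisy values in both the projection and the weight.

**Theorem 3.4.** *Assume A1 and A2. For $\beta,u\in\mathcal D$, uniformly in $\theta$,*
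$$Mb'_{M,\theta}(\beta,u)\to\tau^2\big[E\{I(\beta)e^{iU}\}-i\langle\beta,u\rangle Ee^{iU}\big].$$
*The limit vanishes for all $\beta,u$ if and only if $X$ is of Gaussian type with $A=1$.*

For every other predictor satisfying A1 and A2, making these biases $o(n^{-1/2})$ as $M\to\infty$ requires $M\gg\sqrt n$, whatever the value of $a$.

## 4 Examples

The examples are analytical, and no simulations are reported.

**Proposition 4.1.**

*(1) Suppose $X$ is centered, measurable and mean-square continuous and satisfies A2. Suppose its standardized principal component scores are independent with uniformly bounded fourth moments. Then A1, A3 and A4 hold, with $v=1$, and $X$ is of Gaussian type only if it is Gaussian.*

*(2) Suppose A1 and A2 hold and $dX^{(a-1)}=m_t\,dt+\sigma_t\,dB_t$, where $B$ is a Brownian motion and $m,\sigma$ are progressively measurable with $\sup_tE(m_t^2+\sigma_t^4)<\infty$. Then A4 holds with $v(t)=p(t)\sigma_t^2$.*

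*(3) Centered geometric Brownian motion satisfies A1 through A4 with $a=1$, and it is not of Gaussian type.*

Eight of the nine simulation scenarios in [1] have Gaussian predictors, so no grid creates nonlinearity in them. The ninth uses geometric Brownian motion, whose threshold in Theorem 3.3 is $n^{1/4}$. The same threshold applies once even one score of Brownian motion is replaced by an independent standardized non-normal variable with finite fourth moment.

## 5 Discussion

Under A1 and A2, the bias caused by a grid saturates at the square of the reconstruction error, and only predictors of Gaussian type escape. Under A3 this order is attained.

The results have three main limitations. First, the lower bound concerns checks that test linearity in the grid values. A procedure that models the discretization can do better, as Remark 2 shows, and it would be useful to know how far repeated extrapolation can go. Second, Theorem 3.3 treats least-squares residuals. We have not analyzed the penalized estimator or the dimension-based switch of [1]. Third, A2 requires an integer $a$. Fractional smoothness makes the inverse covariance nonlocal, and our proof does not cover that case.

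## Appendix: Proofs

Linear and bilinear maps are extended to complex arguments by linearity. All remainders as $M\to\infty$ are uniform in $\theta$.

### A.1 Preliminaries

The closed graph theorem gives $\|h_Z\|_{H^a}\le K\|Z\|_2$. Hence
$$E\{W(\phi)Z\}=\int\phi\,h_Z^{(a)}\qquad(Z\in\mathcal H)$$
defines a bounded operator $W:L^2[0,1]\to\mathcal H$. Integration by parts gives
$$\|\langle X,Lf\rangle\|_2+\|I(f)\|_2\le K\|f\|_{H^a}\qquad(f\in\mathcal D). \tag{3}$$

Let $\mathcal H_0=\mathcal H\ominus\mathcal H_\partial$. It contains $I(\mathcal D)$. Conversely, if $Z\in\mathcal H_0$, then $h_Z$ has vanishing boundary derivatives of orders below $a$, so it is an $H^a$ limit of functions $f_k\in\mathcal D$. By (3), $I(f_k)\to Z$. Thus $I(\mathcal D)$ is dense in $\mathcal H_0$, which is infinite-dimensional.

We use the following criterion.

**(G)** *$X$ is of Gaussian type if and only if, for $U_\partial\in\mathcal H_\partial$ and $U_0\in\mathcal H_0$, the value $Ee^{i(U_\partial+U_0)}$ depends on $U_0$ only through $\|U_0\|_2$.*

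Necessity follows by conditioning on $(X_\partial,A)$. For sufficiency, take an orthonormal basis of $\mathcal H_0$. Given $X_\partial$, its law is almost surely invariant under all orthogonal transformations of finitely many coordinates. By the Schoenberg–Freedman theorem [19], an infinite sequence with this invariance is a scale mixture of i.i.d. standard normal sequences. This proves (G).

Let $\pi_0=\sum_{j\in\mathbb Z}\delta_j-1$. For $k\ge1$ let
$$\pi_k(x)=\sum_{l\ne0}(2\pi il)^{-k}e^{2\pi ilx}.$$
These functions are real, bounded and periodic with mean zero, and they are continuous for $k\ge2$. They satisfy
$$\pi_k'=\pi_{k-1},\qquad\int_0^1\pi_a^2=\kappa,\qquad\pi_{2a}(0)=(-1)^a\kappa .$$
Write $\pi_k^*(t)=\pi_k(Mt-\theta)$, so that $\pi_0^*=M^{-1}\sum_j\delta_{t_j}-1$. For $k\ge1$, $\pi_k^*\to0$ weakly in $L^2[0,1]$ along every sequence with $M\to\infty$.

For $u\in\mathcal D$ and $Z\in\mathcal H$,
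$$E(N_uZ)=\int uh_Z\,\pi_0^*=(-1)^aM^{-a}\int\pi_a^*\,(uh_Z)^{(a)}.$$
In the Leibniz expansion, each term with fewer than $a$ derivatives on $h_Z$ can be integrated by parts once more. Therefore
$$N_u=(-1)^aM^{-a}W(u\pi_a^*)+O(M^{-a-1}) \tag{4}$$
in $L^2(P)$, and in $L^4(P)$ by A1. In particular, $M^aN_u$ is bounded and converges weakly to zero.

### A.2 Proof of Lemma 2.1

Let $Z\in\mathcal H$ be orthogonal to $\mathcal H_F$, so that $h_Z$ vanishes on $F$. For $M\ge a$, divide $[0,1]$ into intervals with lengths between $a/M$ and $2a/M$. Each contains at least $a$ zeros of $h_Z$. By Rolle's theorem, it contains a zero of each $h_Z^{(k)}$ with $k<a$. Poincaré's inequality, applied $a$ times, gives $\|h_Z\|\le KM^{-a}\|Z\|_2$. For $M<a$ this bound is trivial.

Since $E(Z\langle X,g\rangle)=\langle h_Z,g\rangle$, the first assertion follows. By density, $P_F\to\mathrm{Id}$ strongly on $\mathcal H$.

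For $q\in\mathcal D$ and $j\ge0$, the Leibniz rule gives
$$L(q\pi^*_{2a+j})=\sum_{k=0}^{2a}M^{2a-k}(L_kq)\,\pi^*_{j+k},$$
where the differential operators $L_k$ do not depend on the grid and $L_0q=(-1)^apq$. Put $q_0=(-1)^a\beta/p$. Define $q_1,\dots,q_{2a}\in\mathcal D$ recursively by requiring $\sum_{j+k=m}L_kq_j=0$ for $1\le m\le2a$. Set
$$f=\sum_{j=0}^{2a}M^{-2a-j}q_j\,\pi^*_{2a+j},\qquad f_0=\sum_{j=0}^{2a}M^{-2a-j}q_j\,\pi_{2a+j}(0).$$
Then $Lf=\beta\pi_0^*+r$ with $\sup|r|=O(M^{-2a-1})$. Also $f=f_0$ on $F$.

The function $f$ is continuous with compact support, and its derivatives up to order $2a$ are finite measures. Mollification extends A2 to $f$, because the mollified derivatives converge weakly as measures and the covariance is continuous. Thus
$$I(f):=N_\beta+\langle X,r\rangle+Rf$$
satisfies $h_{I(f)}=f$. Since $M^{2a}f\to0$ weakly and $R$ is compact,
$$I(f)=N_\beta+o(M^{-2a}),\qquad I(f_0)=\kappa M^{-2a}I(\beta/p)+O(M^{-2a-1}). \tag{5}$$

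Let $Z_0=I(f_0)-I(f)$. The function $h_{Z_0}=f_0-f$ vanishes on $F$ and near the endpoints, so $Z_0$ is orthogonal to both $\mathcal H_F$ and $\mathcal H_\partial$. Consequently
$$P_FN_\beta=P_FI(f_0)+o(M^{-2a})=\kappa M^{-2a}I(\beta/p)+o(M^{-2a}).$$
Finally, $\langle X,\beta\rangle+N_\beta\in\mathcal H_F$, so $Q_F\langle X,\beta\rangle=-N_\beta+P_FN_\beta$. This proves (2). ∎

We record two consequences. By (2) and (5),
$$Q_F\langle X,\beta\rangle=Z_0+o(M^{-2a}). \tag{6}$$
If $Z=\langle X,g\rangle+c_0X(0)+c_1X(1)$ with $g\in L^2[0,1]$, then
$$E(N_\beta Z)=\langle f,g\rangle+o(M^{-2a})=o(M^{-2a}). \tag{7}$$

### A.3 Three lemmas

**Lemma A.1.** *For $\beta,u\in\mathcal D$ and $U=\langle X,u\rangle$,*
$$b_{M,\theta}(\beta,u)=-E(N_\beta e^{iU})-iE(N_\beta N_ue^{iU})+\kappa M^{-2a}E\{I(\beta/p)e^{iU}\}+o(M^{-2a}).$$
*The first term integrates to zero over $\theta\in[0,1)$.*

*Proof.* Insert (2) and $e^{iS_u}=e^{iU}e^{iN_u}$ into the definition of $b_{M,\theta}$. The Taylor remainder is at most $E(|N_\beta|N_u^2)$, which is $O(M^{-3a})$ by (4). The first term is, up to sign, the error of a Riemann sum for $\beta(t)E\{X(t)e^{iU}\}$. Averaging a Riemann sum over its offset gives the integral. ∎

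For $f,u\in L^2[0,1]$, define
$$\Gamma_N(f,u)=\frac1{\kappa N}\int_N^{2N}\!\!\int_0^1W(pf\pi_a^*)\,W(u\pi_a^*)\,d\theta\,dM .$$
By A1, $\|\Gamma_N(f,u)\|_2\le K\|f\|\|u\|$. The next lemma shows that the averaging makes this form local, with no mixing assumption on $X$.

**Lemma A.2.** *Every sequence $N\to\infty$ has a subsequence along which, for all $f,u\in\mathcal D$,*
$$\Gamma_N(f,u)\to\int_0^1f(t)u(t)V'(t)\,dt\quad\text{weakly in }L^2(P),$$
*where $V:[0,1]\to L^2(P)$ is a Lipschitz map.*

*Proof.* A diagonal argument gives a subsequence along which $\Gamma_N(f,u)$ converges weakly for all $f,u\in L^2[0,1]$. The limit $\Gamma$ is a bounded bilinear map.

Put $e_x(t)=e^{2\pi ixt}$. Parseval's identity in $\theta$ gives
$$\Gamma_N(f,u)=\frac1\kappa\sum_{l\ne0}(2\pi l)^{-2a}\,\frac1N\int_N^{2N}W(e_{lM}pf)\,W(e_{-lM}u)\,dM .$$
Replacing $(f,u)$ by $(e_kf,e_{-k}u)$ shifts $M$ by $k/l$ in the $l$-th term. This changes $\Gamma_N$ by $O(|k|/N)$. Hence $\Gamma(e_kf,u)=\Gamma(f,e_ku)$ for all integers $k$.

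It follows that $\Gamma(f,u)=\Gamma(fu,1)$ for trigonometric polynomials $u$. Approximation by Fejér means extends this to bounded $u$.

Set $V(t)=\Gamma(1_{[0,t]},1)$. For $s<t$,
$$\|V(t)-V(s)\|_2=\|\Gamma(1_{(s,t]},1_{(s,t]})\|_2\le K(t-s).$$
A Lipschitz map into a Hilbert space is differentiable almost everywhere and is the integral of its derivative. Thus $\Gamma(f,1)=\int fV'$ for step functions, and by continuity for all $f$. ∎

**Lemma A.3.** *Let $V:[0,1]\to L^2(P)$ be Lipschitz, and put $\lambda_U(t)=E\{V'(t)e^{iU}\}$ for $U\in\mathcal H$. Suppose that*
$$E\{I(f)e^{iU}\}=i\int_0^1fu\,\lambda_U\qquad\text{for all }f,u\in\mathcal D,\ U=\langle X,u\rangle. \tag{8}$$
*Then $X$ is of Gaussian type.*

*Proof.* Identity (8) is a Stein integration-by-parts formula with a local variance $V'$. We show that $\lambda_U$ does not depend on $t$. Note that $U\mapsto\lambda_U$ is Lipschitz from $\mathcal H$ to $L^\infty[0,1]$.

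*Step 1: $\lambda_U$ is constant on each open interval $J$ disjoint from the support of $u$.* Let $f,g\in\mathcal D$ be supported in $J$. Apply (8) to $u+\varepsilon Lg$ and differentiate at $\varepsilon=0$. Since $fu=0$, we obtain
$$E\{I(f)\langle X,Lg\rangle e^{iU}\}=\int f\,(Lg)\,\lambda_U .$$
Interchange $f$ and $g$ and subtract. The symmetric term cancels, leaving
$$\int(fLg-gLf)\lambda_U=E\big[\{Rf\,\langle X,Lg\rangle-Rg\,\langle X,Lf\rangle\}e^{iU}\big]. \tag{9}$$

Take $f=\chi\cos\omega t$ and $g=\chi\sin\omega t$, with $\chi\in\mathcal D$ supported in $J$, and let $\omega\to\infty$. By (3) and the compactness of $R$, the right side of (9) is $o(\omega^a)$. On the left side,
$$fLg-gLf=\operatorname{Im}\Big\{\chi\sum_k(-1)^k(D+i\omega)^kp_k(D+i\omega)^k\chi\Big\}=-a\,\omega^{2a-1}(p\chi^2)'+O(\omega^{2a-2}).$$
Since $2a-1\ge a$, we conclude that $\int(p\chi^2)'\lambda_U=0$. Polarization gives $\int\phi'\lambda_U=0$ for every $\phi\in\mathcal D$ supported in $J$. So $\lambda_U$ is almost everywhere constant on $J$.

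*Step 2: $\lambda_U$ is constant on $[0,1]$ for every $U\in\mathcal H$.* First let $U=\sum_{j=1}^kc_jX(s_j)$, where $V$ is differentiable at each $s_j\in(0,1)$. Approximate the point masses by smooth bumps. By Step 1, $\lambda_U$ is constant on each component of $(0,1)\setminus\{s_1,\dots,s_k\}$.

Thus $t\mapsto E\{V(t)e^{iU}\}$ is piecewise affine. It is differentiable at its possible knots, so it is affine and $\lambda_U$ is constant. Such variables $U$ are dense in $\mathcal H$, and the claim follows by continuity.

*Step 3: rotation invariance.* We have $\int fu=E\{I(f)U\}$. By (8), Step 2 and density,
$$E(Ze^{iU})=i\lambda_UE(ZU)\qquad(Z\in\mathcal H_0,\ U\in\mathcal H).$$
Hence $Ee^{i(U_\partial+U_0)}$ has zero derivative along every great circle of every sphere in $\mathcal H_0$ centered at the origin. Criterion (G) completes the proof. ∎

### A.4 Proof of Theorem 3.1

(1) Put
$$\bar b_N(\beta,u)=\frac1N\int_N^{2N}\!\!\int_0^1M^{2a}b_{M,\theta}(\beta,u)\,d\theta\,dM .$$
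By Lemma A.1 and (4), with $f=\beta/p$,
$$\bar b_N(\beta,u)=\kappa\big[E\{I(f)e^{iU}\}-iE\{\Gamma_N(f,u)e^{iU}\}\big]+o(1). \tag{10}$$

Choose a sequence $(\beta_i,u_i)$ that is dense in $\mathcal D^2$ for the $H^a\times L^2$ norm. We claim that for some $k$,
$$\max_{i\le k}|\bar b_N(\beta_i,u_i)|\ge1/k\qquad\text{for all }N\ge k.$$
Otherwise there are $N_k\to\infty$ with $\bar b_{N_k}(\beta_i,u_i)\to0$ for every $i$. Pass to a subsequence as in Lemma A.2. By (10), identity (8) holds for every pair $(\beta_i/p,u_i)$. By (3) and continuity it holds on all of $\mathcal D^2$. Lemma A.3 then makes $X$ of Gaussian type, a contradiction. The claim gives the lower bound with $c=4^{-a}/k$.

For the last assertion, fix any subsequence and limit $V$ from Lemma A.2. The slopes $\beta$ for which (8) holds with $f=\beta/p$ and all $u$ form an $H^a$-closed subspace of $\mathcal D$. This subspace is proper by Lemma A.3. For any other $\beta$, (10) has a nonzero limit along the subsequence for some $u$. Now use $|b|\le\Delta$.

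(2) Let $Z\in\mathcal H_0$ be orthogonal to $\mathcal H_F$, and let $U\in\mathcal H_F$. Then $Z$ is orthogonal to the $\mathcal H_0$ component of $U$. By (G), $Ee^{i(U+xZ)}$ is even in $x$. Thus $E(Ze^{iU})=0$ for all $U\in\mathcal H_F$, which means $E(Z\mid X_F)=0$.

Taking $Z=Z_0$ and using (6) proves the first statement. If $a=1$, then $\mathcal H_\partial\subset\mathcal H_F$, so we may take $Z=Q_F\langle X,\beta\rangle$ itself. If $X$ is elliptical, the same symmetry holds for every $Z\in\mathcal H$ orthogonal to $\mathcal H_F$. ∎

### A.5 Proof of Theorem 3.2

Since $X(0),X(1)\in\mathcal H_F$, condition A3 gives
$$|b_{M,\theta}(\beta,u)|\le\|Q_F\langle X,\beta\rangle\|_2\big(\|Q_F\langle X,g_u\rangle\|_2+\|N_u\|_2\big).$$
Lemma 2.1 and (4) yield the upper bound.

For $\beta\in\mathcal D$, apply Lemma A.1. The first term is $o(M^{-2a})$ by A3 and (7). The second has the limit given by A4. In the third, $E\{I(\beta/p)e^{iU}\}=\int\beta g_u/p$. This proves the limit for $\beta\in\mathcal D$, and the upper bound extends it to $L^2[0,1]$ by density. The final equivalence follows from the two parts of Theorem 3.1. ∎

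### A.6 Proof of Theorem 3.3

Let $\epsilon_n$ and $\tilde w_n$ be the population residuals of $Y$ and of the weight on $(1,X_F)$. By A1, (4) and the strong convergence of $P_F$, we have $\epsilon_n\to\eta$ and $\tilde w_n\to\tilde w$ in $L^4(P)$. Moreover,
$$E(\epsilon_n\tilde w_n)=b_n+n^{-1/2}E(\ell\tilde w_n),$$
where $b_n$ is the real or imaginary part of $b_{M,\theta}(\beta,u)$.

Let the vector $x$ consist of $1$ and an orthonormal basis of $\mathcal H_F$. Its dimension is $d=O(M)$, and A1 gives $E|x|^4\le Kd^2$. Its sample Gram matrix $\hat\Sigma$ therefore differs from the identity by $O_p(d/\sqrt n)=o_p(1)$ in Frobenius norm.

The vectors $x\epsilon_n$ and $x\tilde w_n$ are centered with second moments $O(d)$. Hence the least-squares coefficients $\hat\gamma_1,\hat\gamma_2$ of $\epsilon_n,\tilde w_n$ on $x$ satisfy $|\hat\gamma_k|^2=O_p(d/n)$. We have
$$V_n=\frac1n\sum_i\epsilon_{ni}\tilde w_{ni}-\hat\gamma_1^{\top}\hat\Sigma\hat\gamma_2,$$
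and the last term is $o_p(n^{-1/2})$. Since $\epsilon_n\tilde w_n\to\eta\tilde w$ in $L^2(P)$,
$$\sqrt n\,V_n=\frac1{\sqrt n}\sum_i\eta_i\tilde w_i+\sqrt n\,b_n+E(\ell\tilde w)+o_p(1). \tag{11}$$

Next, $n^{-1}\sum_i(\hat\gamma_k^{\top}x_i)^4=O_p(d^4/n^2)=o_p(1)$. Hölder's inequality then shows that the denominator of $T_n$ converges in probability to $\sigma_w^2$.

Parts (1) and (3) follow from (11), the central limit theorem, and Theorems 3.1(2) and 3.2. For part (2), take the pairs in Theorem 3.1(1), each with both weights. For every large $n$, some grid with $N_n\le M_n\le2N_n$ and some entry of this list satisfy $|b_n|\ge cN_n^{-2a}/2$. Then $\sqrt n|b_n|\to\infty$, while the denominator of $T_n$ stays bounded in probability. ∎

### A.7 Proof of Theorem 3.4

Let $\varepsilon_j$ be the error at $t_j$, and put $D_u=M^{-1}\sum_ju(t_j)\varepsilon_j$. Then $\|D_u\|_4=O(M^{-1/2})$. Let $P'$ be the projection onto the span of the noisy values. Since $S_u+D_u\to\langle X,u\rangle$, we have $P'Z\to Z$ for every $Z\in\mathcal H$.

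Comparing covariances with the noisy values gives
$$P'N_\beta=P'P_FN_\beta=O(M^{-2a}),\qquad P'D_\beta=\tau^2M^{-1}P'I(\beta).$$
Because $S_\beta+D_\beta$ lies in the range of $P'$,
$$(\mathrm{Id}-P')\langle X,\beta\rangle=-N_\beta-D_\beta+\tau^2M^{-1}I(\beta)+o(M^{-1}).$$

Multiply by $e^{i(S_u+D_u)}$, which tends to $e^{iU}$ in $L^2(P)$, and take expectations. The term in $N_\beta$ is $o(M^{-a})$, because $M^aN_\beta$ is bounded and weakly null. By independence and Taylor's formula, the term in $D_\beta$ is $-i\tau^2M^{-1}\langle\beta,u\rangle Ee^{iU}+o(M^{-1})$. This proves the limit.

The limit vanishes identically exactly when $E(Ze^{iU})=iE(ZU)Ee^{iU}$ for all $Z\in\mathcal H_0$ and $U\in\mathcal H$. Integrating along rays in $\mathcal H_0$ shows that this is equivalent to
$$Ee^{i(U_\partial+U_0)}=Ee^{iU_\partial}\,e^{-\|U_0\|_2^2/2},$$
which is Gaussian type with $A=1$. ∎

### A.8 Proof of Proposition 4.1

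(1) Write $X=\sum_k\sqrt{\mu_k}\,\xi_k\phi_k$. Independence and the fourth-moment bound give A1. With $u_k=\langle u,\phi_k\rangle$,
$$|E(\xi_ke^{iU})|\le|E(\xi_ke^{i\sqrt{\mu_k}u_k\xi_k})|\le\sqrt{\mu_k}\,|u_k| .$$
Hence A3 holds with $\|g_u\|\le\|u\|$ and $c_0=c_1=0$.

Pairing (2) with $S_u\in\mathcal H_F$ and using (7) gives $M^{2a}E(N_\beta N_u)\to\kappa\int\beta u/p$. Let $U_k$ be the projection of $U$ onto the first $k$ scores. Replacing $U$ by $U_k$ in $M^{2a}E(N_\beta N_ue^{iU})$ costs at most $K\|U-U_k\|_2$. The first $k$ components of $M^aN_\beta$ and $M^aN_u$ tend to zero, and the remaining components are independent of $U_k$. Letting $M\to\infty$ and then $k\to\infty$ gives A4 with $v=1$.

If $X$ is of Gaussian type, Theorem 3.2 gives $g_u=iuEe^{iU}$. Therefore $E(Ue^{iU})=iE(U^2)Ee^{iU}$. Applying this to all multiples of $u$ shows that $U$ is normal. So $X$ is Gaussian.

(2) Here $W(\phi)=\int\phi m\,dt+\int\phi\sigma\,dB$, first for step functions and then by density. Put $\phi=\beta\pi_a^*$ and $\psi=u\pi_a^*$. Both are bounded and weakly null, so their drift integrals tend to zero in $L^2(P)$.

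Let $\Phi_t$ and $\Psi_t$ be their stochastic integrals up to time $t$. Itô's formula gives
$$\Phi_1\Psi_1=\int\phi\psi\sigma^2\,dt+\int(\Phi\psi+\Psi\phi)\sigma\,dB .$$
Let $\int\zeta\,dB$ be the projection of $e^{iU}$ onto the space of square-integrable stochastic integrals. The expectation of $e^{iU}$ times the last integral is
$$\int E\{(\Phi_t\psi(t)+\Psi_t\phi(t))\sigma_t\zeta_t\}\,dt .$$
For each $t$, Burkholder's inequality shows that $\Phi_t$ and $\Psi_t$ are bounded and weakly null in $L^4(P)$. The integrand thus tends to zero for almost every $t$, and it is dominated by $K\|\zeta_t\|_2$. So this contribution vanishes in the limit. Since $(\pi_a^*)^2\to\kappa$ weakly, (4) gives A4 with $v=p\sigma^2$.

(3) Write $X(t)=m(t)(\mathcal E_t-1)$, where $m(t)=s_0e^{\mu t}$ with $s_0>0$, and $\mathcal E_t=\exp(\sigma B_t-\sigma^2t/2)$ with $\sigma\ne0$. The covariance is $m(s)m(t)q(s\wedge t)$, with $q(t)=e^{\sigma^2t}-1$. Hence A2 holds with $a=1$, $R=0$ and
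$$Lf=-m^{-1}\{(f/m)'/q'\}'.$$
Every element of $\mathcal H$ has the form $\int\phi\,d\mathcal E$ with $\phi\in L^2[0,1]$, so Burkholder's inequality gives A1. Part (2) then gives A4.

By the Cameron–Martin formula, $E(\mathcal E_te^{iU})=Ee^{iJ(t)}$, where
$$J(t)=\int_0^1u(s)m(s)\{\mathcal E_se^{\sigma^2(s\wedge t)}-1\}\,ds .$$
The function $J$ is $C^2$, and its first two derivatives are bounded by a multiple of $\sup_s\mathcal E_s$, which has all moments. Thus $h(t)=E\{X(t)e^{iU}\}$ lies in $C^2[0,1]$.

For $f\in\mathcal D$,
$$E\{I(f)e^{iU}\}=\langle Lf,h\rangle=\langle f,Lh\rangle=E\{I(f)\langle X,Lh\rangle\}.$$
So the projection of $e^{iU}$ differs from $\langle X,Lh\rangle$ by a linear combination of $X(0)$ and $X(1)$. This is A3.

Finally, $X(1/2)$ is bounded below. For a predictor of Gaussian type it would be conditionally normal with positive variance on an event of positive probability, which is a contradiction. ∎
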